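# Minimax Bounds for Generalized Linear Models over Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear models (GLMs) with an arbitrary design matrix and a norm constraint on the parameter. We show that local Fano bounds at different scales can be added. The resulting lower bound holds for every GLM of bounded variance, and the Gaussian linear model attains it up to the squared martingale unconditionality (UMD) constant of the norm. For $\ell_p$ and Schatten balls with $1<p<\infty$, this determines the Gaussian minimax risk for every design and every quadratic loss, within a factor depending only on $p$. It also shows that no GLM is easier than the linear model by more than such a factor. For $p=1$ the comparison fails: every non-Gaussian GLM, logistic regression included, is easier than the linear model by an arbitrarily large factor on suitable designs.

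## 1 Introduction

We observe a vector $X\in\mathbb R^n$ whose law $P_\theta$ depends on an unknown $\theta\in\Theta\subset\mathbb R^d$. In a generalized linear model, $P_\theta$ has density

$$f(x;\theta)=\prod_{i=1}^n\exp\left(\frac{x_i\langle m_i,\theta\rangle-\Phi(\langle m_i,\theta\rangle)}{s}\right) \tag{1}$$

with respect to $\mu^{\otimes n}$. Here $\mu$ is a measure on $\mathbb R$ other than a point mass, $\Phi:\mathbb R\to\mathbb R$ is the cumulant function, $s>0$ is the dispersion, and the $m_i$ are the rows of a fixed design matrix $M\in\mathbb R^{n\times d}$.

For a matrix $A$ with $d$ columns, the minimax risk is

$$R_\Phi(M,\Theta):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|A(\hat\theta-\theta)\|^2 .$$

Two choices of $A$ are standard:

1. **Estimation loss**, where $A=I_d$.
2. **Prediction loss**, where $A=M/\sqrt n$.

Other choices describe prediction at new covariates. We write $R_G(M,\Theta)$ for the same risk in the Gaussian linear model

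$$X=M\theta+\sigma Z,\qquad Z\sim\mathcal N(0,I_n). \tag{2}$$

Lee and Courtade [1, 2] used Fisher information to derive lower bounds that remain informative for badly conditioned $M$. For estimation over a Euclidean ball, their bound is attained by (2). They concluded that linear models are *most favorable* among GLMs.

Two questions follow. *What is the minimax risk for an arbitrary design when the constraint is not Euclidean? Is the linear model still most favorable?* The main difficulty lies in constraints such as $\ell_p$ balls with $p<2$, for which neither linear estimators nor Gaussian priors have the right order.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 1.1 Contributions

1. We prove a lower bound that sums Fano bounds over scales. It holds for every GLM of bounded variance, every design and every symmetric convex constraint.

2. We prove a matching upper bound for the linear model when the constraint norm has a bounded UMD constant. It has no logarithmic factors and no conditions on $M$ or $A$. This answers both questions for $\ell_p$ and Schatten balls with $1<p<\infty$.

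3. We prove that the linear model is not most favorable over the $\ell_1$ ball. On that set, two models with nearly identical Fisher information can have minimax risks of different orders.

## 2 Main Results and Discussion

The set $\Theta$ is the closed unit ball of a norm $\|\cdot\|_\Theta$, and $\|\cdot\|$ is the Euclidean norm. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$, with natural logarithms.

**Assumption:** As in [1, 2], $\Phi''\le L$ for some $L<\infty$. We compare (1) with (2) at the noise level $\sigma^2:=s/L$.

**Lemma 1.** *For all $\theta,\theta'\in\mathbb R^d$, $D(P_\theta\|P_{\theta'})\le\|M(\theta-\theta')\|^2/(2\sigma^2)$.*

*Proof.* A coordinate with natural parameters $\eta,\eta'$ contributes $[\Phi(\eta')-\Phi(\eta)-\Phi'(\eta)(\eta'-\eta)]/s\le L(\eta'-\eta)^2/(2s)$. □

For an integer $j\ge0$, a *$j$-packing of radius $r>0$* is a set $V\subset\mathbb R^d$ of $2^{2^j}$ points such that

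$$r\le\|A(v-v')\|\le6r,\qquad\|M(v-v')\|^2\le\sigma^22^j\qquad\text{for all distinct }v,v'\in V. \tag{3}$$

This is the configuration used in the local Fano method. A finite family $(V_j)$, with at most one $j$-packing for each $j$, *fits in $\Theta$* if

$$\mathbb E\Big\|\sum_jv_j\Big\|_\Theta\le1 \tag{4}$$

for independent $v_j$ uniform on $V_j$. Writing $r_j$ for the radius of $V_j$, define

$$\Pi(M,\Theta):=\sup\Big\{\sum_jr_j^2:\ (V_j)\text{ fits in }\Theta\Big\}.$$

**Theorem 2.** *For every GLM satisfying the assumption, and all $M$, $A$ and $\Theta$,*

$$R_\Phi(M,\Theta)\gtrsim\Pi(M,\Theta).$$

The converse involves the *UMD constant* $\beta(\Theta)$. This is the smallest $\beta$ such that

$$\mathbb E\Big\|\sum_k\pm\Delta_k\Big\|_\Theta^2\le\beta^2\,\mathbb E\Big\|\sum_k\Delta_k\Big\|_\Theta^2$$

for every finite martingale difference sequence $(\Delta_k)$ in $\mathbb R^d$ and every fixed choice of signs.

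**Theorem 3.** *For all $M$, $A$ and $\Theta$,*

$$R_G(M,\Theta)\lesssim\beta(\Theta)^2\,\Pi(M,\Theta).$$

Since (2) is itself a GLM, the two theorems give the following.

**Corollary 4.** *For every GLM satisfying the assumption, and all $M$, $A$ and $\Theta$,*

$$\Pi(M,\Theta)\lesssim R_G(M,\Theta)\lesssim\beta(\Theta)^2\,\Pi(M,\Theta)\lesssim\beta(\Theta)^2R_\Phi(M,\Theta).$$

The factor $\beta(\Theta)^2$ cannot be replaced by a constant, even one that depends on the GLM. Let $\mathbb B_p^d$ be the unit $\ell_p$ ball.

**Theorem 5.** *Fix a GLM satisfying the assumption, with $\Phi$ not a quadratic polynomial. For every $\varepsilon>0$ there are $n$, $d$ and a design $M\in[-\varepsilon,\varepsilon]^{n\times d}$ such that, under estimation loss,*

$$R_\Phi(M,\mathbb B_1^d)\le\varepsilon\,R_G(M,\mathbb B_1^d).$$

**Remark 6.** *In Theorem 5 all natural parameters lie in $[-\varepsilon,\varepsilon]$. On $\mathbb B_1^d$, the Fisher information and pairwise relative entropies of the GLM are therefore within a factor $1+O(\varepsilon)$ of those of the linear model with variance $s/\Phi''(0)\ge\sigma^2$. That model has risk at least $R_G$. Hence these quantities do not determine the order of the minimax risk, even for quadratic loss on a convex set.*

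### 2.1 Related Work

The closest result is the following.

**Theorem 7** (Lee and Courtade [1]). *Under estimation loss, $R_\Phi(M,\rho\mathbb B_2^d)\gtrsim\min\big(\rho^2,\sigma^2\operatorname{Tr}((M^\top M)^{-1})\big)$, and the linear model attains this order.*

The sequel [2] treats prediction loss. Earlier lower bounds for sparse models [3, 4] depend on extreme restricted eigenvalues of $M$.

For prediction loss, a single local packing gives the Gaussian rate over any convex set. This is a theorem of Neykov [7], in the tradition of [5, 6], and it has been extended to exponential families [8]. Donoho and Johnstone [9] treated $\ell_p$ balls with $M=A=I_d$. Neykov [10] considers symmetric norm balls with well-conditioned random designs.

For arbitrary $M$ and $A$, constant-factor results are known when $A$ has rank one [11] and when $\Theta$ is an ellipsoid; see [12]. Juditsky and Nemirovski [13, 14] obtain near-optimality up to logarithmic factors for ellitopes and spectratopes, which include $\ell_p$ balls with $p\ge2$. Linear estimators are nearly optimal in all these cases. Their recent work [15] addresses sparse signals. We know of no earlier constant-factor characterization for $1<p<2$ with arbitrary $M$ and $A$.

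Our results differ from these in three respects:

- **Several scales are needed.** Take $\sigma=1$, $A=I_d$ and $M^\top M=\operatorname{diag}(1,\dots,d)$. A volume comparison shows that every single packing has $r\lesssim1$. By Theorem 7, the risk over a large Euclidean ball has order $\log d$. The sum in $\Pi$ recovers this.
- **The geometric condition allows nonlinear estimation.** The UMD property holds on both sides of $p=2$.
- **The lower bound uses only Lemma 1.** It applies to any model satisfying that inequality, including Gaussian regression through a 1-Lipschitz link.

### 2.2 Application to $\ell_p$ and Schatten Balls

Let $p^*=\max(p,p/(p-1))$. Burkholder's theorem and the comparison of UMD constants across moments give $\beta(\mathbb B_p^d)\lesssim p^*$. For Schatten $p$-balls and mixed $\ell_q(\ell_p)$ balls with $1<p,q<\infty$, the constant $\beta$ is bounded in terms of the exponents alone. These facts are in [16, Chapters 4 and 5]. Invertible linear maps preserve $\beta$, so arbitrary radii and weights are allowed, as in Besov bodies.

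**Corollary 8.** *Fix $1\le p<\infty$ and a non-Gaussian GLM satisfying the assumption. Under estimation loss, $R_G/R_\Phi$ is bounded over all dimensions, designs and $\ell_p$ balls if and only if $p>1$. The same holds for Schatten $p$-balls.*

*Proof.* Only the Schatten case with $p=1$ remains. Taking the diagonal maps the unit nuclear norm ball onto $\mathbb B_1^d$. Apply the design of Theorem 5 to the diagonal, and observe each off-diagonal entry many times. This adds arbitrarily little to the upper bound on $R_\Phi$. Restricting to diagonal matrices shows that $R_G$ does not decrease. □

We leave $p=\infty$ open. The dimension used in Theorem 5 is very large, and we do not determine how fast the ratio can grow with $d$. Theorem 3 does not provide an efficient estimator.

## 3 Key Points of Proofs of Main Theorems

Theorems 2 and 3 are proved in full here. Theorem 5 is outlined in Section 3.4 and proved in the appendix.

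### 3.1 Preliminaries

Replace $M$ by $M/\sigma$ and each GLM observation by $(X_i-\Phi'(0))/\sqrt{sL}$. We may then assume

$$s=L=\sigma=1,\qquad\Phi(0)=\Phi'(0)=0.$$

Write $\Pi=\Pi(M,\Theta)$. Suppose a family satisfies (3) with $t^22^j$ in place of $2^j$, and (4) with $t$ in place of $1$. Dividing all its points by $t$ gives

$$\sum_jr_j^2\le t^2\,\Pi. \tag{5}$$

In particular, the two-point set $\{0,v\}$ gives

$$\|Av\|^2\le(1+\|Mv\|^2)\,\Pi\qquad\text{for all }v\in\Theta. \tag{6}$$

Call the law of a finitely supported vector $\xi$ *$\lambda$-stable* if every finitely valued $U$ defined jointly with $\xi$ satisfies

$$\mathbb E\|A(\mathbb E[\xi|U]-\mathbb E\xi)\|^2\le\lambda I(\xi;U). \tag{7}$$

Let $E$ be an event of probability $p>0$. Taking $U=\mathbf 1_E$ and using $H(U)\le p\log(e/p)$, we obtain

$$p\le\exp\big(1-\|A(\mathbb E[\xi|E]-\mathbb E\xi)\|^2/\lambda\big). \tag{8}$$

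The next lemma is in the spirit of the measure decompositions of Austin [17] and Eldan [18].

**Lemma 9.** *Let $\xi$ be finitely supported and $\lambda>0$. There is a finitely valued $W$ such that every conditional law of $\xi$ given $W$ is $\lambda$-stable, and*

$$\lambda I(\xi;W)\le\mathbb E\|A(\mathbb E[\xi|W]-\mathbb E\xi)\|^2. \tag{9}$$

*Proof.* For a law $\nu$ on the support of $\xi$, put $F(\nu)=\|A\int x\,d\nu\|^2+\lambda H(\nu)$. The graph of $F$ has compact convex hull. So among the representations of the law of $\xi$ as a finite mixture $\mathbb E\nu_W$, one maximizes $\mathbb EF(\nu_W)$.

Its gain over the trivial representation is the right side of (9) minus the left side, and is nonnegative. If a component of positive weight violated (7), splitting it according to $U$ would increase the objective. □

We also need decoupling of martingales, due to McConnell and Hitczenko. The short proof below is Montgomery-Smith's [19]; see also [16, Chapter 4].

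Let $W=(W_0,\dots,W_K)$ be finitely valued, and let $\Delta_k=\Delta_k(W_{<k},W_k)$, $1\le k\le K$, be martingale differences. Given $W$, draw $\tilde W_1,\dots,\tilde W_K$ independently, with $\tilde W_k$ following the law of $W_k$ given $W_{<k}$. Put $\tilde\Delta_k=\Delta_k(W_{<k},\tilde W_k)$.

**Lemma 10.** *For independent uniform signs $\epsilon_k$,*

$$\mathbb E\Big\|\sum_k\epsilon_k\tilde\Delta_k\Big\|_\Theta^2\le4\beta(\Theta)^2\,\mathbb E\Big\|\sum_k\Delta_k\Big\|_\Theta^2.$$

*Proof.* At step $k$, reveal first the unordered pair $\{W_k,\tilde W_k\}$ and then its order. For this filtration, the interleaved vectors $(\Delta_k+\tilde\Delta_k)/2$ and $(\Delta_k-\tilde\Delta_k)/2$ are martingale differences. Their sum is $\sum\Delta_k$, and their alternating sum is $\sum\tilde\Delta_k$. This gives the factor $\beta^2$. Given $W$, the $\tilde\Delta_k$ are independent and centered, so symmetrization costs at most a further factor $4$. □

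### 3.2 Proof of Theorem 2

Let $(V_j)$ fit in $\Theta$. Put $S=\sum r_j^2$ and $H_j=\log|V_j|=2^j\log2$.

**The prior.** The total variance of $Av_j$ is at most $18r_j^2$. Apply Lemma 9 to each $v_j$ independently, with $\lambda_j=36r_j^2/H_j$. This gives $W_j$ with $I(v_j;W_j)\le H_j/2$. Set

$$\zeta_j=v_j-\mathbb E[v_j|W_j],\qquad\zeta=\sum_j\zeta_j.$$

Given $W=(W_j)$, the $\zeta_j$ are independent, centered and $\lambda_j$-stable. They satisfy $\|A\zeta_j\|\le6r_j$ and $\|M\zeta_j\|^2\le2^j$. By (4) and Jensen's inequality, $\mathbb E\|\zeta\|_\Theta\le2$.

Let $v_j'$ be a conditionally independent copy of $v_j$ given $W_j$. Then $H(v_j|v_j')\ge H_j/2$, and Fano's inequality gives $\mathbb P(v_j\ne v_j')\ge1/20$. Hence

$$\mathbb E\|A\zeta_j\|^2=\tfrac12\mathbb E\|A(v_j-v_j')\|^2\ge r_j^2/40.$$

Expanding moments conditionally on $W$ gives $S/40\le\mathbb E\|A\zeta\|^2\le36S$ and $\mathbb E\|A\zeta\|^4\le3(36S)^2$. By Hölder's inequality, there is a universal $c_0>0$ with

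$$\mathbb E\|A\zeta\|\ge c_0\sqrt S. \tag{10}$$

Take $\theta=\delta\zeta$ for a small $\delta>0$, and draw $X\sim P_\theta$.

**The posterior mean is small.** Condition on $W$ throughout this step. By independence and Lemma 1,

$$I(\zeta_k;X)\le I\big(\zeta_k;X\mid(\zeta_j)_{j\ne k}\big)\le\mathbb E\,D(P_{\delta\zeta}\|P_{\delta(\zeta-\zeta_k)})\le\delta^22^{k-1}.$$

Let $(\zeta_j')$ be a conditionally independent copy of $(\zeta_j)$ given $X$. Then

$$\mathbb E\|A\,\mathbb E[\zeta|X]\|^2=\sum_{j,k}\mathbb E\langle A\zeta_j,A\zeta_k'\rangle,$$

and the summand is symmetric in $j,k$. Data processing gives $I(\zeta_j;\zeta_k')\le I(X;\zeta_k')=I(X;\zeta_k)$. For $j\ge k$, apply (7) to $\zeta_j$ with $U=\zeta_k'$:

$$|\mathbb E\langle A\zeta_j,A\zeta_k'\rangle|\le6r_k\sqrt{\lambda_j\delta^22^{k-1}}\le36\,\delta\,r_jr_k2^{-(j-k)/2}.$$

Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, summing and averaging over $W$ yields

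$$\mathbb E\|A\,\mathbb E[\zeta|X,W]\|^2\le216\,\delta S. \tag{11}$$

**Conclusion.** Let $\hat\theta$ have risk at most $R$ on $\Theta$. Put $u=A\hat\theta/\|A\hat\theta\|$, with $0/0=0$. When $\theta\in\Theta$, use

$$\langle u,A\theta\rangle\ge\|A\theta\|-2\|A(\hat\theta-\theta)\|.$$

Otherwise use $\langle u,A\theta\rangle\ge-\|A\theta\|$. The second case has probability at most $2\delta$. By (10), (11) and Cauchy–Schwarz,

$$\sqrt{216\,\delta S}\ge\mathbb E\langle u,A\zeta\rangle\ge c_0\sqrt S-2\sqrt R/\delta-2\sqrt{72\,\delta S}.$$

A sufficiently small universal $\delta$ gives $R\gtrsim S$. □

### 3.3 Proof of Theorem 3

We turn the posterior error of an arbitrary prior into a martingale, and then sample packings from its decoupled increments. The sizes $2^{2^j}$ are those of generic chaining [20].

**A subgaussian vector.** The $\Theta$-valued estimators form a convex, weakly compact subset of $L_2(\mathcal N(0,I_n);\mathbb R^d)$. On this set, the risk at each $\theta$ is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem [21], it suffices to bound the Bayes risk of every finitely supported prior.

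Let $\theta$ follow such a prior, and let $\theta'$ be a conditionally independent copy given $X$. Put

$$\xi=(\theta-\theta')/2,\qquad b=\mathbb E\|A\xi\|^2.$$

Then $\xi\in\Theta$, $\mathbb E\xi=0$, and the Bayes risk is $2b$. Assume $b>0$.

Both $X-M\theta$ and $X-M\theta'$ are standard Gaussian. Cauchy–Schwarz therefore gives $\mathbb Ee^{\langle u,M\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$. For finitely valued $U$, apply the variational formula for relative entropy to each conditional law of $\xi$, with $u=M\mathbb E[\xi|U]$. This gives

$$\mathbb E\|M\,\mathbb E[\xi|U]\|^2\le2I(\xi;U). \tag{12}$$

**A martingale.** Put $\lambda_k=4^{-k}b/1280$. For $k=0,\dots,K$, obtain $W_k$ by applying Lemma 9, with parameter $\lambda_k$, to the law of $\xi$ given $W_{<k}$. Define

$$\Delta_k=\mathbb E[\xi|W_{\le k}]-\mathbb E[\xi|W_{<k}],\qquad a_k=\mathbb E\|A\Delta_k\|^2.$$

By (7) with $U=\xi$, the variance remaining after step $K$ is at most $\lambda_KH(\xi)$. For large $K$ we thus have $3b/4\le\sum_ka_k\le b$.

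Orthogonality of the increments, (12), the chain rule and (9) give

$$\mathbb E\|M\Delta_k\|^2\le2I(\xi;W_{\le k})\le2\sum_{l\le k}a_l/\lambda_l.$$

Multiplying by $\lambda_k$ and summing,

$$\sum_k\lambda_k\mathbb E\|M\Delta_k\|^2\le8b/3. \tag{13}$$

In particular $\mathbb E\|M\Delta_0\|^2\lesssim1$. Since $\Delta_0\in\Theta$, (6) gives $a_0\lesssim\Pi$.

**Sorting the increments.** For $k\ge1$, take $\tilde\Delta_k$ as in Lemma 10. For $j\ge0$, define the symmetric set

$$C_{k,j}=\big\{v:\ 160\cdot2^j\lambda_k\le\|Av\|^2<320\cdot2^j\lambda_k,\quad\lambda_k\|Mv\|^2\le24\|Av\|^2\big\}.$$

Give $k$ the *label* $j$ if $\tilde\Delta_k\in C_{k,j}$ and $\mathbb P(\tilde\Delta_k\in C_{k,j}\mid W)\ge e^{-2^j}$. Unlabeled indices contribute little to $\mathbb E\sum_{k\ge1}\|A\tilde\Delta_k\|^2=\sum_{k\ge1}a_k$:

- Those violating the condition on $\|Mv\|$ contribute at most $b/9$, by (13).
- The rest are either too short or lie in a set of small conditional probability. They contribute at most

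$$\sum_{k\ge1}160\lambda_k\Big(1+\sum_{j\ge0}2^{j+1}e^{-2^j}\Big)\le b/8.$$

Therefore

$$b/2\le a_0+\mathbb E\sum_{k\text{ labeled}}\|A\tilde\Delta_k\|^2. \tag{14}$$

**Sampling the packings.** Condition on the $\sigma$-field $\mathcal G$ generated by $W$ and the labels. The vectors $\epsilon_k\tilde\Delta_k$ are then independent and symmetric. Put

$$N=\mathbb E\Big[\Big\|\sum_{k\ge1}\epsilon_k\tilde\Delta_k\Big\|_\Theta\ \Big|\ \mathcal G\Big].$$

Since $\sum_{k\ge1}\Delta_k\in2\Theta$, Lemma 10 gives $\mathbb EN^2\le16\beta(\Theta)^2$.

For each label $j$ that occurs, let $k$ be the smallest index carrying it. Put $r_j^2=40\cdot2^j\lambda_k$, and let $\nu_j$ be the law of $\epsilon_k\tilde\Delta_k$ given $\mathcal G$. The $\lambda_k$ decrease geometrically, so

$$\sum_{k\text{ labeled}}\|A\tilde\Delta_k\|^2\le11\sum_jr_j^2. \tag{15}$$

Every $v$ in the support of $\nu_j$ satisfies $2r_j\le\|Av\|\le3r_j$ and $\|Mv\|^2\lesssim2^j$. The balls of radius $r_j$ around $\pm Av$ are convex and lie at distance at least $r_j$ from the origin. Given $W_{<k}$, the law of $\xi$ is $\lambda_{k-1}$-stable. By (8), $A\Delta_k$ falls in each of these balls with conditional probability at most $e^{1-10\cdot2^j}$. Conditioning on the label costs a factor of at most $e^{2^j}$. Hence

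$$\nu_j\{v':\|A(v-v')\|\le r_j\}\le e^{1-9\cdot2^j}.$$

Form $V_j$ from $2^{2^j}$ independent draws from $\nu_j$, independently for different $j$. The probability that some $V_j$ has two points with $\|A(v-v')\|\le r_j$ is at most $\sum_je^{-7\cdot2^j}<1/2$.

Deleting independent centered summands does not increase an expected norm. So the left side of (4), averaged over the draws, is at most $N$. It is at most $2N$ with probability at least $1/2$.

Some realization has both properties, and (5) then gives $\sum_jr_j^2\lesssim(1+N^2)\Pi$. Substituting in (15) and (14) yields $b\lesssim\beta(\Theta)^2\Pi$. □

### 3.4 Proof Sketch of Theorem 5

The hard parameters describe paths in a tree of depth $K$. Each node emits a sparse codeword that is too weak to decode. The amplitudes in this codeword encode the node's parent, through two distributions that share many moments.

Gaussian observations cannot read this message, so all $K$ nodes on the path stay uncertain. A non-Gaussian GLM can read it, because its mean function has a complex pole and hence very large derivatives of high order. It recovers all but the end of the path.

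The estimator must also work for signed mixtures of paths. Sparsity ensures that different codewords barely interfere, and a telescoping sum bounds the total error.

The construction uses moment matching [22], soft covering [23] and codewords with the block structure of sparse superposition codes [24].

## Broader Impact

These results give a benchmark for norm-constrained regression with ill-conditioned designs. They also indicate when a Gaussian lower bound may be transferred to models such as logistic regression. The work is theoretical, and the design in Theorem 5 is not proposed for practical use.

## References

[1] K.-Y. Lee and T. A. Courtade. Linear models are most favorable among generalized linear models. *ISIT*, 2020.

[2] K.-Y. Lee and T. A. Courtade. Minimax bounds for generalized linear models. *NeurIPS*, 2020.

[3] G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

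[4] F. Abramovich and V. Grinshtein. Model selection and minimax estimation in generalized linear models. arXiv:1409.8491.

[5] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[6] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[7] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.

[8] Y. Li, G. Yi and M. Neykov. Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.

[9] D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.

[10] M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

[11] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

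[12] R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

[13] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. arXiv:1602.01355.

[14] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. arXiv:1704.00835.

[15] A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

[16] T. Hytönen, J. van Neerven, M. Veraar and L. Weis. *Analysis in Banach Spaces, Volume I*. Springer, 2016.

[17] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

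[19] S. Montgomery-Smith. Concrete representation of martingales. *Electron. J. Probab.*, 1998.

[20] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[21] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

[22] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[23] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[24] A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.

## 4 Appendix

We prove Theorem 5 in the normalization of Section 3.1. Fix an integer $K\ge2$ and $\tau\in(0,1]$. It suffices to construct a design with entries in $[-\tau,\tau]$ such that

$$R_\Phi(M,\mathbb B_1^d)\le11/K^2,\qquad R_G(M,\mathbb B_1^d)\ge1/(16K). \tag{16}$$

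### 4.1 Two Amplitude Distributions

A *site* with value $\eta\in[-1,1]$ consists of four observations with natural parameters $(\eta,\eta,-\eta,-\eta)$. Its statistic $S=X_1X_2+X_3X_4$ has mean

$$\psi(\eta)=\Phi'(\eta)^2+\Phi'(-\eta)^2\in[0,2\eta^2].$$

The centered observations are 1-subgaussian, so $S$ has universally bounded subexponential norm. By Bernstein's inequality, there is a universal $c\in(0,1]$ such that, for any $BN$ independent sites, any fixed signs and $0<g\le2$,

$$\mathbb P\Big(\Big|\frac1B\sum_{i=1}^{BN}\pm(S_i-\mathbb ES_i)\Big|>\frac g{16}\Big)\le2e^{-cBg^2/N}. \tag{17}$$

**Lemma 11.** *There are finitely supported probability measures $\nu_+,\nu_-$ on $[0,\tau]$ and $g\in(0,2]$ such that, with $\nu=\nu_+-\nu_-$:*

1. *The function $G(w):=\int\psi(wt)\,\nu(dt)$ is nonnegative on $[-1,1]$, and is at least $g$ when $1/K\le|w|\le1$.*
2. *We have $\chi:=\iint e^{tt'}\nu(dt)\nu(dt')\le cg^2/32$.*

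*Proof.* The entire function $F(z)=\int e^{zx}\mu(dx)$ satisfies $|F(z)|\le e^{|z|^2/2}$. If it had no zeros, Hadamard's theorem would make $\Phi$ quadratic. So $\Phi'=F'/F$ has a pole.

All poles of $F'/F$ are simple, with positive residues. The double poles of the two summands of $\psi$ therefore cannot cancel, and the Taylor series of $\psi$ at zero has finite radius of convergence. Thus for some $\varrho<\infty$, we have $|\psi^{(q)}(0)|\ge\varrho^{-q}q!$ for infinitely many $q$. These $q$ are even, because $\psi$ is even.

For such a $q$ and a small $h>0$, let

$$\nu=\operatorname{sign}(\psi^{(q)}(0))\,2^{-q}\sum_{l=0}^q(-1)^l\binom ql\delta_{lh}.$$

Its positive and negative parts each have mass $1/2$. Add $\frac12\delta_0$ to each to obtain $\nu_\pm$.

The mean value theorem for finite differences gives, for sufficiently small $h$ and all $|w|\le1$,

$$G(w)\ge\tfrac122^{-q}(hw)^q|\psi^{(q)}(0)|,\qquad\chi\le2\cdot4^{-q}h^{2q}q!.$$

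Let $g$ be the first bound at $w=1/K$, so that $g\le G(1)\le2$. Then $\chi/g^2\le8(K\varrho)^{2q}/q!$, which is at most $c/32$ for large $q$. □

### 4.2 Construction of the Design

**Parameters.** Let $Q$ be the number of points in the union of the supports of $\nu_\pm$. Put

$$\kappa=\min_{[-1,1]}\Phi''>0,\qquad C_\psi=\max_{[-1,1]}|\psi''|,\qquad\alpha=\frac g{32C_\psi},\qquad J=\Big\lceil\frac{8K}{g\kappa^2\tau^2}\Big\rceil.$$

Choose an integer $N\ge2(64Q)^2$ with $N^\alpha\ge2^{50}$, and then a large integer $B_1\ge J$.

Build a rooted tree with levels $\mathcal T_0,\dots,\mathcal T_K$. Each node of $\mathcal T_{k-1}$ has $D_k=2^{12B_k}$ children, where

$$B_{k+1}=\big\lceil2N\log|\mathcal T_k|/(cg^2)\big\rceil.$$

Then $B_{k+1}\ge2B_k$ and $|\mathcal T_k|\le D_k^2$. Lemma 11 gives

$$B_{k+1}\chi/N\le\tfrac14\log D_k. \tag{18}$$

**A random code.** For $1\le k\le K$ and $b\le B_k$, give each $v\in\mathcal T_{k-1}$ an independent uniform sign $\epsilon_{v,b}$. Given all signs, independently assign each child $u$ of $v$ a uniform position $i_{u,b}\in\{1,\dots,N\}$ and an amplitude $t_{u,b}\sim\nu_{\epsilon_{v,b}}$.

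For a vector $w$ of leaf weights, let $w_v$ be the sum of the weights under $v$. At each level $k\ge1$ we make two kinds of observations:

- **Code rows.** For each $b\le B_k$ and $i\le N$, we observe a site with value $\sum_{u\in\mathcal T_k}w_ut_{u,b}\mathbf 1\{i_{u,b}=i\}$.
- **Direct rows.** For each $u\in\mathcal T_k$, we make $J$ observations with natural parameter $\tau w_u$.

Call $u\in\mathcal T_k$, $k\ge2$, *regular* if for all $v\in\mathcal T_{k-1}$ and $|x|\le1$,

$$\Big|\frac1{B_k}\sum_b\epsilon_{v,b}\psi(xt_{u,b})-\frac{G(x)}2\mathbf 1\{u\text{ is a child of }v\}\Big|\le\frac{g|x|}{32}. \tag{19}$$

*Retain* a leaf if every node on its path at levels $2,\dots,K$ is regular.

**Lemma 12.** *For large $B_1$, some code has the following properties.*

1. *Distinct $u,u'\in\mathcal T_k$ satisfy $i_{u,b}=i_{u',b}$ for at most $\alpha B_k$ values of $b$.*
2. *At least three quarters of the leaves are retained.*
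3. *Suppose $w$ puts weight $1/2$ on one uniformly random leaf, and the observations are Gaussian. For each $k\ge1$, no rule identifies the level-$k$ node of its path with probability above $1/4$.*

*Proof.* We show that each property holds with probability tending to one as $B_1\to\infty$.

Property 1 fails at level $k$ with probability at most $|\mathcal T_k|^22^{B_k}N^{-\alpha B_k}\le2^{-B_k}$.

For property 2, (19) holds if every average $B_k^{-1}\sum_b\epsilon_{v,b}\mathbf 1\{t_{u,b}=t\}$ is within $g/(64Q)$ of its mean. By Hoeffding's inequality, each pair $(v,t)$ fails this test with probability at most $2|\mathcal T_{k-1}|^{-2}$. The expected fraction of discarded leaves is thus at most $2KQ/D_1$, and Markov's inequality applies.

Property 3 is treated in Section 4.4. □

**Embedding in the $\ell_1$ ball.** Fix such a code. The parameter $\theta=(x,y)$ has $K^2$ coordinates $x_{\ell,j}$ for each retained leaf $\ell$, and one coordinate $y_v$ for each nonroot node $v$.

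Set $w_\ell(\theta)=\sum_jx_{\ell,j}$, with weight zero on discarded leaves. Then $\|w(\theta)\|_1\le1$ on $\mathbb B_1^d$. Define the linear maps

$$\iota(w)=\big((w_\ell/K^2)_{\ell,j},\ (w_v/K)_v\big),\qquad\rho(\theta)=\theta-\iota(w(\theta)).$$

We have $\|\iota(w)\|_1\le2\|w\|_1$, and $\rho(\iota(w))=0$ when $w$ is supported on retained leaves.

The design consists of the code rows and direct rows for $w(\theta)$, together with many copies of each coordinate of $\tau\rho(\theta)/2$. Every natural parameter lies in $[-\tau,\tau]$ on $\mathbb B_1^d$. Hence so does every entry of $M$.

### 4.3 Proof of (16)

**The linear model.** For a retained leaf $\ell$, the parameter $\iota(e_\ell/2)$ belongs to $\mathbb B_1^d$. At this parameter the rows for $\rho$ are pure noise. The level-$k$ block of $y$ equals $e_{v_k}/(2K)$, where $v_k$ is the level-$k$ node on the path.

Round the corresponding block of an estimator to the nearest vector of this form. A wrong node implies squared error at least $1/(8K^2)$ in that block. By properties 2 and 3, a uniform leaf is retained and its node is misidentified with probability at least $1/2$. Summing over the $K$ levels gives $R_G\ge1/(16K)$.

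**The GLM.** Fix $\theta\in\mathbb B_1^d$ and $1\le k<K$. For $v\in\mathcal T_k$, use the site statistics of level $k+1$ to form

$$T_v=\frac1{B_{k+1}}\sum_{b,i}\epsilon_{v,b}S_{b,i}.$$

Put $\Sigma_v=\sum_{u\text{ child of }v}G(w_u)$. When $\sum|z_u|\le1$, repeated integration of $\psi''$ gives

$$\Big|\psi\Big(\sum_uz_u\Big)-\sum_u\psi(z_u)\Big|\le C_\psi\sum_{u<u'}|z_uz_{u'}|.$$

Together with property 1 and (19), this yields

$$|\mathbb ET_v-\Sigma_v/2|\le C_\psi\alpha+g/32=g/16.$$

By (17), outside an event of probability at most $2/|\mathcal T_k|$, we have $|T_v-\Sigma_v/2|\le g/8$ for all $v\in\mathcal T_k$.

List the nodes with $T_v\ge g/4$. Outside the exceptional event, the list includes every node having a child $u$ with $|w_u|\ge1/K$. Each listed node then has $\Sigma_v\ge g/4$. Since $\Sigma_v\ge0$ and $\sum_v\Sigma_v\le2$, the list has at most $8/g$ members. If it is ever longer, replace it by the empty list.

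For a listed node $v$, average its direct observations, project the average onto $\Phi'([-1,1])$, and apply $\tau^{-1}(\Phi')^{-1}$. This estimates $w_v$ with mean squared error at most $1/(J\kappa^2\tau^2)$. The lists are independent of the direct rows. So listed nodes contribute at most $1$ in total, over all levels.

Estimate $w_v$ by zero at every other node. The exceptional events contribute at most $\sum_k2/|\mathcal T_k|\le1$.

It remains to bound $\sum w_v^2$ over nodes all of whose children satisfy $|w_u|<1/K$. Let $\bar w_v$ be the sum of the absolute leaf weights under $v$. For such a node, $|w_v|\le1/K+\bar w_v-\max_u\bar w_u$, where $u$ ranges over its children and an empty maximum is zero. Multiplying by $\bar w_v\ge|w_v|$ gives

$$w_v^2\le\bar w_v/K+\bar w_v^2-\sum_{u\text{ child of }v}\bar w_u^2.$$

The right side is nonnegative at every node. Its sum over all nonroot nodes telescopes to at most $2$. Altogether, $\mathbb E\sum_v(\hat w_v-w_v)^2\le4$.

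With enough copies of the remaining rows, the same inversion estimates $\rho(\theta)$ with total mean squared error at most $1/K^2$. Put $\hat\theta=(0,(\hat w_v/K)_v)+\hat\rho$. The first component of $\iota(w)$ has squared norm at most $1/K^2$. Therefore

$$\mathbb E\|\hat\theta-\theta\|^2\le(\sqrt5+1)^2/K^2\le11/K^2. \qquad\square$$

### 4.4 Proof of Property 3 in Lemma 12

By sufficiency, a Gaussian site with value $t/2$ reduces to one $\mathcal N(t,1)$ observation. For fixed $b$, the $N$ sites form a vector $z$. Given position $i$ and amplitude $t$, its density relative to $\gamma=\mathcal N(0,I_N)$ is

$$p_{i,t}(z)=e^{tz_i-t^2/2}.$$

Let $p_\pm$ be the average of $p_{i,t}$ over uniform $i$ and $t\sim\nu_\pm$, and let $p_0=(p_++p_-)/2$. The atoms at zero ensure that $p_\pm\ge1/2$. A direct calculation gives $\int(p_+-p_-)^2d\gamma=\chi/N$. Hence

$$\int\frac{p_{i,t}^2}{p_\pm}\,d\gamma\le2e,\qquad\int\frac{p_+^2+p_-^2}{2p_0}\,d\gamma\le1+\frac\chi N. \tag{20}$$

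For $v\in\mathcal T_{k-1}$, let $P_v$ be the law of the observations at levels $k,\dots,K$, given that the path passes through $v$. Define a product reference law $\bar P_v$ as follows:

- The code blocks at level $k$ have densities $p_{\epsilon_{v,b}}$.
- All later code blocks have density $p_0$.
- All direct rows are pure noise.

For a leaf, both laws are trivial.

Let $u$ be a child of $v$. Consider the law under which level $k$ is generated by $u$ and later levels follow $\bar P_u$. Let $\Lambda_u$ be its density relative to $\bar P_v$. It has three factors, coming from the code rows at level $k$, the direct rows of $u$, and the code rows at level $k+1$. The last factor is absent when $k=K$.

Take expectations over the code and over data drawn from $\bar P_v$. Given $(\epsilon_{v,b})_b$ and the code-row observations, the $\Lambda_u$ are independent with mean one. By (18), (20) and $J\le B_k$,

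$$\mathbb E\Lambda_u^2\le(2e)^{B_k}e^{J/4}D_k^{1/4}\le D_k^{1/2}. \tag{21}$$

The law $P_v$ is a uniform mixture over the children $u$. Replacing each $P_u$ in this mixture by $\bar P_u$ gives the density $D_k^{-1}\sum_u\Lambda_u$. By (21), its expected $L_1$ distance from $1$ is at most $D_k^{-1/4}$. Induction from the leaves yields

$$\mathbb E\operatorname{TV}(P_v,\bar P_v)\le\sum_{l\ge k}D_l^{-1/4}.$$

Finally, reveal the level-$(k-1)$ node $v$ to a rule that guesses the level-$k$ node. Earlier levels then carry no further information. Averaged over the code, the optimal success probability is at most

$$\frac1{D_k}\mathbb E\max_u\Lambda_u+\frac1{D_k}\sum_u\mathbb E\operatorname{TV}(P_u,\bar P_u)\le\sum_{l\ge k}D_l^{-1/4}.$$

Here we used $\mathbb E\max_u\Lambda_u\le(\sum_u\mathbb E\Lambda_u^2)^{1/2}\le D_k^{3/4}$. The bound tends to zero as $B_1\to\infty$. Markov's inequality and a union bound over the $K$ levels prove property 3, which completes the proof of Theorem 5. □
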